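\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Act}{\mathcal{Z}}
\newcommand{\rc}{\mathscr{R}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\Lyap}{\mathscr{V}}
\newcommand{\Usm}{\mathfrak{V}_{\mathsf{sm}}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\D}{\mathrm{d}}
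\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Ergodic control of jump diffusions with finite L\'evy measures:\\
the HJB equation without a stabilizing Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ergodic control of nondegenerate jump diffusions in $\Rd$, $d\ge2$,
where a control with values in a compact set acts on the drift and on the L\'evy
measure. The L\'evy measure has locally bounded total mass, but it may be singular,
have unbounded support, and be only measurable in the state. We assume
non-explosion, a finite optimal value, and a structural condition that every
near-monotone cost satisfies. No control is assumed to admit a Foster--Lyapunov
function. We show that the Hamilton--Jacobi--Bellman equation at the optimal value
has a solution which is unique, up to a constant, in a class of lower
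semicontinuous functions that obey a lower bound and may take the value $+\infty$.
It is the vanishing discount limit, and a stationary Markov control is optimal if
and only if it minimizes the Hamiltonian. The solution is strong exactly when a
Foster--Lyapunov function of the same regularity exists. This can fail in every
dimension $d\ge2$, and for $d\ge6$ even for an Ornstein--Uhlenbeck process with
compound Poisson jumps.
\end{abstract}

\section{Introduction}\label{S1}

Long-run average control of diffusions with jumps arises, among other places, in
the scheduling of many-server queues whose service can be interrupted \cite{APZ}.
For nondegenerate diffusions without jumps and a near-monotone cost, a finite
optimal value is enough to solve the ergodic Hamilton--Jacobi--Bellman (HJB)
equation \cite{ABG}. That theory rests on the Harnack inequality, which fails for
rough jump kernels \cite[Example~1.2]{ACPZ}. Work on such kernels compensates with
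a Lyapunov function, either for all controls at once \cite{MR,BK} or for a single
control \cite{ACPZ,APZ}. Nonlocal ergodic problems with superlinear Hamiltonians
are treated in \cite{BC,BT}.

In this paper we remove the assumption that some control has a Lyapunov function.
We let $d\ge2$ and consider the controlled operator
\begin{equation}\label{E1.1}
\begin{split}
\Ag_zu(x)&:=a^{ij}(x)\partial_{ij}u(x)+b^i(x,z)\partial_iu(x)+\cI_zu(x),\\
\cI_zu(x)&:=\int_\Rd\bigl(u(x+y)-u(x)\bigr)\,\nu_{x,z}(\D y),
\end{split}
\end{equation}
with a running cost $\rc(x,z)\ge0$. The parameter $z$ ranges over a compact metric
space $\Act$. Since $\nu_{x,z}$ is finite, the compensator of the small jumps has
been absorbed in $b$. The following is in force throughout.

\begin{assumption}\label{A1.1}
\begin{itemize}
\item[(a)] $a$ is a locally Lipschitz field of symmetric positive definite matrices.
\item[(b)] $b$ and $\rc$ are Borel and locally bounded on $\Rd\times\Act$, and
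continuous in $z$.
\item[(c)] $\nu$ is a Borel kernel, $\nu_{x,z}(\Rd)$ is locally bounded on
$\Rd\times\Act$, and $z\mapsto\int f\,\D\nu_{x,z}$ is continuous for every $x$ and
every bounded continuous $f$.
\end{itemize}
\end{assumption}

Our starting point is Theorem~3.3 of Arapostathis, Caffarelli, Pang, and Zheng
\cite{ACPZ}. For uncontrolled jumps and a near-monotone cost, it gives a unique
strong solution, bounded from below, of
\begin{equation}\label{E1.2}
\min_{z\in\Act}\,\bigl[\Ag_zV(x)+\rc(x,z)\bigr]=\varrho_*,
\end{equation}
where $\varrho_*$ is the optimal value. It assumes a non-explosion condition (H1),
and a $C^2$ Foster--Lyapunov function for some control, which is hypothesis (H2).
These authors replace (H2) by the condition $\varrho_*<\infty$, labeled (H3), only
for certain kernels with locally compact support \cite[Theorem~3.8]{ACPZ}. For the
general operator they leave open whether a minimizer in \eqref{E1.2} is stable
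\cite[Remark~3.6]{ACPZ}. Arapostathis, Pang, and Zheng \cite{APZ} weaken
near-monotonicity for translation invariant kernels, but still need (H2) when the
support is not compact. Biswas and Khan \cite{BK} allow controlled diffusion
matrices and controlled L\'evy kernels of infinite mass, under a Lyapunov
condition on all controls.

We assume (H1), (H3), and a structural condition (H4) which follows from
near-monotonicity, and also from the structural hypothesis of \cite{APZ}. Under
these three hypotheses we prove the following.
\begin{itemize}
\item Equation \eqref{E1.2} has a solution $V$ in the class $\cU$ of
Definition~\ref{D3.1}. Up to a constant, $V$ is the only supersolution in $\cU$,
and it is the vanishing discount limit (Theorem~\ref{T3.9}).
\item A stationary Markov control is optimal if and only if it is a minimizer in
\eqref{E1.2}. In particular, every minimizer is stable (Theorem~\ref{T3.11}).
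\item For $d\le p<\infty$, we have $V\in W^{2,p}_\loc$ if and only if (H2) holds
with a function in $W^{2,p}_\loc$ (Theorem~\ref{T3.12}). Together with the first
item, this recovers \cite[Theorem~3.3]{ACPZ}.
\end{itemize}

It was pointed out in \cite{ACPZ} that mean hitting times might fail to be locally
bounded in the absence of (H2). Accordingly, functions in $\cU$ may be infinite on
a null set. This cannot be avoided, even for very regular data.

\begin{example}\label{Ex1.2}
Let $d\ge6$, write $x=(x_1,x')\in\RR\times\RR^{d-1}$, and set
\begin{align*}
\Ag u(x)&=\Delta u(x)-\langle x,\nabla u(x)\rangle
+\int_1^\infty\bigl(u(x+te_1)-u(x)\bigr)\,t^{-9/2}\,\D t,\\
\rc(x)&=|x|^2+x_1^8\exp\bigl(-x_1^2|x'|^2\bigr).
\end{align*}
Then (H1), (H3), and (H4) hold, but $V=+\infty$ on the whole $x_1$-axis
(Theorem~\ref{T4.2}).
\end{example}

The proof uses only one-sided estimates. A Fatou argument produces a supersolution
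of \eqref{E1.2}. Comparison with discounted Dirichlet problems then shows that any
supersolution is a solution and is the vanishing discount limit. The first step
adapts the optimality inequality of discrete-time control \cite{Schal,HL}, and for
countable state spaces the optimality equation under a single stable policy is in
\cite{CC}. Lyapunov functions with values in $(0,\infty]$ are familiar for
uncontrolled Markov processes \cite{KM}. From \cite{ACPZ} we take the formulation
of the problem, the idea of discarding the positive part of the jump term, the
convex truncation in Lemma~\ref{L2.3}, and the device of multiplying a
supersolution by $1+\eta$.

Section~\ref{S2} formulates the control problem. Section~\ref{S3} treats the HJB
equations, and Section~\ref{S4} contains the counterexamples.

\subsection{Notation}

We write $B_r(x)$ for the open ball of radius $r$ centered at $x$, $B_r:=B_r(0)$,
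and $\mu(f):=\int f\,\D\mu$. Repeated indices are summed. An infimum or a function
space with no set indicated refers to $\Rd$. We fix an arbitrary exponent
$q\in\bigl(1,\frac{d}{d-1}\bigr)$, so that its conjugate satisfies $q'>d$.

The continuous functions on $\Rd$ that vanish outside $B_n$ and belong to
$W^{2,p}(B_n)$ for every finite $p$ form the space $\cD_n$. For
$u\in W^{1,1}_\loc$ we define the distribution
\[
\Lg u:=\partial_i(a^{ij}\partial_ju)-(\partial_ia^{ij})\,\partial_ju,
\]
which equals $a^{ij}\partial_{ij}u$ if $u\in W^{2,1}_\loc$.

\section{The convex analytic setting}\label{S2}

Let $\Usm$ be the set of (relaxed) stationary Markov controls, that is, of Borel
probability kernels $v(\D z\,|\,x)$ from $\Rd$ to $\Act$. It contains the Borel
maps from $\Rd$ to $\Act$. A subscript $v$, as in $b_v$, $\rc_v$, $\cI_v$, $\Ag_v$,
or $\nu_{x,v}$, indicates that $z$ has been integrated against $v(\D z\,|\,x)$.

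\subsection{The ergodic control problem}

If $f\in C_c^\infty$ is nonnegative, then $\Ag_vf$ is locally bounded, and is
nonnegative off the support of $f$. So $\mu(\Ag_vf)\in(-\infty,\infty]$ is defined
for every finite measure $\mu$.

\begin{definition}\label{D2.1}
A probability measure $\mu$ on $\Rd$ is \emph{(infinitesimally) invariant} under
$v\in\Usm$ if $\Ag_vf\in L^1(\mu)$ and $\mu(\Ag_vf)=0$ for all $f\in C_c^\infty$.
It is \emph{subinvariant} if $\mu(\Ag_vf)\le0$ for all nonnegative
$f\in C_c^\infty$. The control $v$ is \emph{stable} if it has an invariant
probability measure.
\end{definition}

Let $\varrho_v$ be the infimum of $\mu(\rc_v)$ over the invariant probability
measures of $v$, with $\inf\emptyset=\infty$, and let
$\varrho_*:=\inf_{v\in\Usm}\varrho_v$. A control is \emph{optimal} if
$\varrho_v=\varrho_*$. We keep the labels of \cite{ACPZ} for hypotheses (H1)--(H3).
\begin{description}
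\item[(H3)] $\varrho_*<\infty$.
\end{description}

\subsection{The structural hypothesis}

Fix a nonnegative $\Psi\in C^2$ such that $\cI_z\Psi(x)$ is locally bounded on
$\Rd\times\Act$, and put
\[
\rc^\delta(x,z):=\rc(x,z)-\delta\,\Ag_z\Psi(x),\qquad\delta\in(0,1].
\]
\begin{description}
\item[(H4)] For every $\delta\in(0,1]$ there are a ball $\sB_\delta$ and a constant
$\epsilon_\delta>0$ such that $\rc^\delta\ge\varrho_*+2\epsilon_\delta$ on
$\sB_\delta^c\times\Act$.
\end{description}
For $\Psi=0$ this is the near-monotonicity assumed in \cite{ACPZ}.

Under (H3), hypothesis (H4) also follows from \cite[Assumption~2.1]{APZ}, which
originates in \cite{ABP}. That assumption provides a set $\mathcal K$ on which
$\rc$ is coercive, a coercive function $F$, a ball $B$, and a nonnegative
$\Lyap_\circ\in C^2$, such that $\Ag_z\Lyap_\circ\le\mathbf 1_B-F$ off
$\mathcal K$ and $\Ag_z\Lyap_\circ\le\mathbf 1_B+\rc$ on $\mathcal K$. Take
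$\Psi=\Lyap_\circ/2$. Outside $B$ we then have $\rc^\delta\ge\delta F/2$ off
$\mathcal K$, and $\rc^\delta\ge\rc/2$ on $\mathcal K$.

\subsection{Properties of subinvariant measures}

The first lemma is a quantitative form of a regularity result in \cite{BKR}.

\begin{lemma}\label{L2.2}
Let $\mu$ be a probability measure with $\mu(\Ag_vf)\le\sup f$ for all nonnegative
$f\in C_c^\infty$. Then $\mu$ has a density, whose norm in $L^q(B_r)$ is bounded,
for each $r$, by a constant independent of $\mu$ and $v$.
\end{lemma}

\begin{proof}
If $f\ge0$ is supported in $B_{2r}$, then $\Ag_vf\ge\Lg f-C\|f\|_{C^1}$. Hence
$\mu(\Lg f)\le C\|f\|_{C^1}$, and by mollification this holds for all nonnegative
$f\in C_c^2(B_{2r})$. Given $g\in C_c^\infty(B_r)$, solve $\Lg h=g$ in $B_{2r}$
with zero boundary values. Then $h\in C^2(B_{2r})$, and
$\|h\|_{C^1}\le C\|g\|_{L^{q'}}$ because $q'>d$
\cite[Theorem~6.14 and Lemma~9.17]{GT}. Take $f=\zeta\,(h+\sup|h|)$, where
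$\zeta\in C_c^\infty(B_{2r})$ is nonnegative and equals $1$ on $B_r$. Since
$\Lg f\ge g-C\|h\|_{C^1}$, we obtain $\mu(g)\le C\|g\|_{L^{q'}}$. The claim follows
by duality.
\end{proof}

\begin{lemma}\label{L2.3}
Let $v\in\Usm$, $\alpha>0$, and let $g\ge0$ be Borel and locally bounded. Suppose
that $\psi\in\cD_n$ is nonnegative and $\Ag_v\psi\ge\alpha\psi-g$ a.e.\ in $B_n$.
\begin{itemize}
\item[(a)] The same inequality holds on $\Rd$ in the sense of distributions.
\item[(b)] Let $\mu$ be subinvariant under $v$. Then there is a nonnegative Radon
measure $\kappa$ such that $\Ag_vf\in L^1(\mu)$ and $\mu(\Ag_vf)=-\kappa(f)$ for
all $f\in C_c^\infty$. Moreover,
\[
\kappa(\psi)+\alpha\,\mu(\psi)\le\mu(g).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi_k$ be smooth and convex, with $\chi_k=0$ on $(-\infty,1/k]$ and
$\chi_k'=1$ on $[2/k,\infty)$. Then $\chi_k(\psi)\in W^{2,q'}$ has compact support
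in $B_n$. By convexity, $\Ag_v\chi_k(\psi)\ge\chi_k'(\psi)\Ag_v\psi$ in $B_n$, while
$\Ag_v\chi_k(\psi)\ge0$ on $B_n^c$. Therefore
\begin{equation}\label{E2.1}
\Ag_v\chi_k(\psi)\ge\alpha\,\chi_k'(\psi)\,\psi-g\qquad\text{a.e.\ in }\Rd.
\end{equation}
Since $\chi_k(\psi)\to\psi$ uniformly and in $W^{1,1}$, part (a) follows.

In (b), $\Ag_vf$ is integrable for $f\ge0$, since it is bounded below and has
nonpositive integral. Every test function is a difference of nonnegative ones, so
$f\mapsto-\mu(\Ag_vf)$ is a nonnegative distribution, hence a Radon measure
$\kappa$. Taking $f\ge\mathbf 1_E$ shows that $x\mapsto\nu_{x,v}(E-x)$ is
$\mu$-integrable for every compact set $E$. By this and Lemma~\ref{L2.2},
mollification extends the identity $\mu(\Ag_vf)=-\kappa(f)$ to compactly supported
$f\in W^{2,q'}$. Now integrate \eqref{E2.1} against $\mu$ and let $k\to\infty$.
\end{proof}

\section{The HJB equations}\label{S3}

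We first introduce the class of solutions and its basic estimates. We then show
that a Foster--Lyapunov inequality in this class implies stability, and turn to
the discounted and ergodic equations. The non-explosion hypothesis is the
following.
\begin{description}
\item[(H1)] There are no $v\in\Usm$, $\alpha>0$, and bounded positive
$u\in W^{2,d}_\loc$ with $\Ag_vu=\alpha u$ on $\Rd$.
\end{description}

\subsection{Generalized solutions}

A singular kernel sees the values of a function on null sets, so we must select a
representative. Let $u_*(x):=\lim_{r\searrow0}\essinf_{B_r(x)}u$.

\begin{definition}\label{D3.1}
Let $\cS$ be the set of functions $u\colon\Rd\to(-\infty,\infty]$ in
$W^{1,1}_\loc$ such that $u=u_*$ at every point. Let $\cU$ be the set of
$u\in\cS$ such that $u+\delta\Psi$ is bounded from below for every
$\delta\in(0,1]$.
\end{definition}

If $\Psi=0$, then $\cU$ consists of the members of $\cS$ that are bounded from
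below. A function in $\cS$ is lower semicontinuous, and its infimum over an open
set equals its essential infimum. An a.e.\ inequality between members of $\cS$
holds everywhere. Adding a continuous function in $W^{1,1}_\loc$ preserves $\cS$.

For $u\in\cU$ and a.e.\ $x$, define
\[
\cH u(x):=\min_{z\in\Act}\,\bigl[b^i(x,z)\partial_iu(x)+\cI_zu(x)+\rc(x,z)\bigr]
\in(-\infty,\infty].
\]
To see that the minimum is attained, note that $z\mapsto\cI_z(u+\delta\Psi)(x)$ is
lower semicontinuous by Assumption~\ref{A1.1}(c), and converges to $\cI_zu(x)$
uniformly in $z$ as $\delta\searrow0$. A Borel function of $(x,z)$ that is lower
semicontinuous in $z$ on a compact metric space has a Borel minimizer \cite{BP}.
We call such a minimizer a \emph{selector} for $u$.

For $w\ge0$ we have $\cI_zw(x)\ge-\nu_{x,z}(\Rd)\,w(x)$, a bound that we use
repeatedly. It shows that if $\tilde u:=u+\Psi+C\ge0$, then on each ball
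\begin{equation}\label{E3.1}
\cH u\ge-K\bigl(|\nabla\tilde u|+\tilde u+1\bigr),
\end{equation}
with $K$ independent of $u$ and $C$.

\begin{definition}\label{D3.2}
Let $Q$ be open and $g\in L^1_\loc(Q)$. A function $u\in\cU$ is a
\emph{supersolution} of $\Lg u+\cH u=g$ in $Q$ if $\cH u\in L^1_\loc(Q)$ and
$\Lg u+\cH u\le g$ in the sense of distributions on $Q$. It is a \emph{solution}
if equality holds. The relations $\Ag_vu\le g$ and $\Ag_vu=g$ are understood in the
same way, and include the requirement $\cI_vu\in L^1_\loc(Q)$.
\end{definition}

For a solution, $\Lg u$ is locally integrable and the equation also holds a.e.
Every strong solution in $W^{2,d}_\loc$ that is bounded from below is a solution
in this sense.

Our local estimates concern nonnegative functions that satisfy
\begin{equation}\label{E3.2}
\Lg u+\lambda\le K\bigl(|\nabla u|+u\bigr)+f\qquad\text{in }Q,
\end{equation}
where $K\ge1$ and $f\ge0$ are constants and $\lambda$ is a nonnegative Radon
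measure.

\begin{lemma}\label{L3.3}
\begin{itemize}
\item[(a)] If $u\in\cS$ is nonnegative and satisfies \eqref{E3.2}, then for every
ball $B\Subset Q$,
\[
\|u\|_{W^{1,q}(B)}+|\Lg u|(B)+\lambda(B)\le C\Bigl(\inf_Bu+f\Bigr),
\]
where $C$ depends only on $B$, $Q$, $K$, $a$, and $q$. In particular, if $f=0$ and
$u$ vanishes at a point of $Q$, then it vanishes on that component of $Q$.
\item[(b)] Let $u_n\in\cS$ be nonnegative, with $\inf_Bu_n$ bounded for some ball
$B$. Suppose that on each $B_r$, \eqref{E3.2} holds for all large $n$, with $K$ and
$f$ independent of $n$. Then, along a subsequence, $u_n$ converges in
$W^{1,q}_\loc$ to some $u\in\cS$, and $\liminf_nu_n(x_n)\ge u(x)$ whenever
$x_n\to x$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with a truncation argument, which does not use that $u=u_*$. Let $g$ be
the right-hand side of \eqref{E3.2}, and let $u^k=u*\rho_k$ be mollifications of
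$u$. Since $a$ is Lipschitz, Friedrichs' commutator lemma gives
$\Lg u^k-(\Lg u)*\rho_k\to0$ in $L^1_\loc$. So $\Lg u^k\le g_k$, with $g_k\to g$ in
$L^1_\loc(Q)$. For a concave nondecreasing $\Phi\in C^2[0,\infty)$ we get
\[
\Lg\Phi(u^k)+|\Phi''(u^k)|\,\langle\nabla u^k,a\nabla u^k\rangle\le\Phi'(u^k)\,g_k.
\]
Choosing $\Phi''=-1$ on $[0,t]$ and testing with a cutoff shows that
$u\wedge t\in W^{1,2}_\loc(Q)$. Next drop the second term and let $k\to\infty$.
Then let $\Phi(s)\to s\wedge t$, with $\Phi'\to\mathbf 1_{[0,t)}$ boundedly. It
follows that $u\wedge t$ satisfies \eqref{E3.2} with $\lambda=0$.

(a) We may assume $f>0$. The function $w=u\wedge t+f$ satisfies
$\Lg w\le K(|\nabla w|+w)$. Thus it is a positive weak supersolution of a linear
divergence form equation with locally bounded coefficients. Take a ball $B'$ with
$B\Subset B'\Subset Q$. The weak Harnack inequality \cite[Theorem~8.18]{GT} and a
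chain of balls give
\[
\|w\|_{L^s(B')}\le C\inf_Bw\qquad\text{for }1\le s<\tfrac d{d-2},
\]
where any finite $s$ is allowed if $d=2$. For $\gamma\in(0,1)$, testing with
$\zeta^2w^{-\gamma}$, where $\zeta$ is a cutoff, gives
$\int_Bw^{-1-\gamma}|\nabla w|^2\le C\int_{B'}w^{1-\gamma}$. Since
$q<\frac d{d-1}$, we can choose $\gamma$ so that
$s:=\frac{(1+\gamma)q}{2-q}<\frac d{d-2}$. By H\"older's inequality,
\[
\int_B|\nabla w|^q\le\Bigl(\int_Bw^{-1-\gamma}|\nabla w|^2\Bigr)^{q/2}
\Bigl(\int_Bw^s\Bigr)^{1-q/2}\le C\Bigl(\inf_Bw\Bigr)^q.
\]
Letting $t\to\infty$ yields the $W^{1,q}$ bound on $B$, and likewise on $B'$.
Finally, $g-\Lg u$ is a nonnegative measure that dominates $\lambda$. Testing with
a cutoff bounds its mass on $B$ by $C(\|u\|_{W^{1,1}(B')}+f)$. This proves the
estimate. If $f=0$, the estimate shows that the relatively closed set $\{u=0\}$ is
also open in $Q$.

(b) By (a), the sequence is bounded in $W^{1,q}_\loc$. Also, if $\zeta$ is a cutoff
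supported in a ball $D$, then $\partial_i(a^{ij}\partial_j(\zeta u_n))$ is bounded
in total variation. It is therefore precompact in $W^{-1,q}(D)$, because
$W^{1,q'}_0(D)$ embeds compactly in $C(\bar D)$. The operator
$\partial_i(a^{ij}\partial_j\,\cdot\,)$ is an isomorphism from $W^{1,s}_0(D)$ onto
$W^{-1,s}(D)$ for $1<s<\infty$ \cite[Section~5.5]{Morrey}. Hence a subsequence
converges in $W^{1,q}_\loc$ and a.e.\ to a function $u\ge0$, which satisfies
\eqref{E3.2} on each ball with $\lambda=0$.

Let $w$ be $u$ or $u_n$, and let $t\ge0$. By the truncation argument,
$\Lg(t-w)^++K|\nabla(t-w)^+|\ge-(Kt+f)$ in the weak sense. The local maximum
principle \cite[Theorem~8.17]{GT} gives, for fixed $x$ and all $s\in(0,1)$,
\begin{equation}\label{E3.3}
\esssup_{B_s(x)}\,(t-w)^+\le
C\Bigl(s^{-d/2}\|(t-w)^+\|_{L^2(B_{2s}(x))}+s^2(Kt+f)\Bigr).
\end{equation}
First take $w=u$, a Lebesgue point $x$, and $t=u(x)$. As $0\le(t-u)^+\le t$, the
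right-hand side tends to zero with $s$. So $u_*=u$ at Lebesgue points, and we
replace $u$ by $u_*\in\cS$. Next take any $x$, $w=u_n$, and $0\le t<u(x)$. For
small $s$ we have $u\ge t$ on $B_{2s}(x)$, so the norm in \eqref{E3.3} tends to
zero as $n\to\infty$. Thus $\liminf_nu_n(x_n)\ge t-Cs^2(Kt+f)$ whenever $x_n\to x$.
Let $s\searrow0$ and $t\nearrow u(x)$.
\end{proof}

Supersolutions pass to the limit without any uniform integrability of the jump
terms.

\begin{lemma}\label{L3.4}
Let $u_n\in\cU$ satisfy $\Lg u_n+\cH u_n\le\alpha_nu_n+\varrho_n$ in $B_n$, where
$\alpha_n\in[0,1]$ and $(\alpha_n,\varrho_n)\to(\alpha,\varrho)\in\RR^2$. Suppose
that $\inf_Bu_n$ is bounded from above for some ball $B$, and that
\[
\liminf_{n\to\infty}\;\inf\,(u_n+\delta\Psi)>-\infty
\qquad\text{for all }\delta\in(0,1].
\]
Then, along a subsequence, $u_n$ converges in $W^{1,q}_\loc$ to some $u\in\cU$ with
$u\le\liminf_nu_n$ everywhere, and $\Lg u+\cH u\le\alpha u+\varrho$ in $\Rd$.
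\end{lemma}

\begin{proof}
Choose $C_\delta\ge0$ such that $u_n+\delta\Psi+C_\delta\ge0$ for large $n$. By
\eqref{E3.1}, Lemma~\ref{L3.3}(b) applies to $u_n+\Psi+C_1$. This gives the limit
$u\in\cU$, and we may assume that $(u_n,\nabla u_n)\to(u,\nabla u)$ a.e.

Fix a point $x$ where this convergence holds with a finite limit. Pass to a
subsequence that realizes $\liminf_n\cH u_n(x)$, and along which the minimizers
$z_n$ converge to some $z$. Let $h\in C_c$ satisfy $0\le h\le u+\delta\Psi+C_\delta$.
By the last assertion of Lemma~\ref{L3.3}(b) and compactness,
$u_n+\delta\Psi+C_\delta\ge h-o(1)$ uniformly on $\Rd$. Hence
\[
\liminf_n\int(u_n+\delta\Psi+C_\delta)(x+y)\,\nu_{x,z_n}(\D y)
\ge\int h(x+y)\,\nu_{x,z}(\D y).
\]
Letting $h$ increase to the lower semicontinuous function $u+\delta\Psi+C_\delta$,
we get $\liminf_n\cI_{z_n}(u_n+\delta\Psi)(x)\ge\cI_z(u+\delta\Psi)(x)$. Since
$\cI_z\Psi(x)$ is bounded in $z$, we may let $\delta\searrow0$. Thus
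$\liminf_n\cH u_n\ge\cH u$ a.e. The lower bounds \eqref{E3.1} for $\cH u_n$
converge in $L^1_\loc$, and $\Lg u_n\to\Lg u$ as distributions. Fatou's lemma now
shows that $\cH u\in L^1_\loc$ and gives the inequality.
\end{proof}

\begin{lemma}\label{L3.5}
\begin{itemize}
\item[(a)] Let $Q$ be open and bounded, $\alpha\ge0$, and let $w\in\cS$ be bounded
from below. If $\Ag_vw\le\alpha w$ in $Q$ and $w\ge0$ on $Q^c$, then $w\ge0$.
\item[(b)] For $\alpha>0$, the equation $\Lg\psi+\cH\psi=\alpha\psi$ in $B_n$ has a
unique solution $\psi_{\alpha,n}\in\cD_n$. It is nonnegative, is nondecreasing in
$n$, and lies below every nonnegative supersolution in $B_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $m:=\inf w<0$, then $m$ is attained in $Q$, and $w-m$ satisfies
\eqref{E3.2} with $f=0$. By Lemma~\ref{L3.3}(a), $w=m$ on a component of $Q$. Lower
semicontinuity gives $w\le m<0$ on the boundary of this component, a contradiction.

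(b) Let $X$ be the space of functions in $C^1(\bar B_n)$ that vanish on
$\partial B_n$, extended by zero. The map $\cH\colon X\to L^\infty(B_n)$ is
Lipschitz. For $w\in X$, let $Tw\in\cD_n$ solve $(\Lg-\alpha)Tw=-\cH w$ in $B_n$
\cite[Theorem~9.15]{GT}. Then $T$ is continuous and compact on $X$. If
$u=\sigma Tu$ with $\sigma\in[0,1]$, and $v$ is a selector for $u$, then
\[
\Lg u+\sigma\bigl(b_v^i\partial_iu+\cI_vu+\rc_v\bigr)=\alpha u\qquad\text{in }B_n.
\]
Part (a), for the coefficients $\sigma b$ and $\sigma\nu$, gives
$0\le\alpha u\le M:=\sup_{B_n\times\Act}\rc$. By \cite[Lemma~9.17]{GT} and
interpolation, $\|u\|_{W^{2,p}(B_n)}\le CM$ for each finite $p>1$. The
Leray--Schauder theorem \cite[Theorem~11.3]{GT} provides a solution $\psi$.

If $u\ge0$ is a supersolution in $B_n$ with selector $v$, then
$\Ag_v(u-\psi)\le\alpha(u-\psi)$ in $B_n$, and so $u\ge\psi$ by (a). Uniqueness and
monotonicity in $n$ follow.
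\end{proof}

A fixed $v\in\Usm$ defines a model with a single control value, and this model
satisfies Assumption~\ref{A1.1}. So Lemma~\ref{L3.5} and linearity show that, for
locally bounded Borel $f$, the equation $\alpha u-\Ag_vu=f$ in $B_n$ has a unique
solution $u=G^v_{\alpha,n}f\in\cD_n$. For $f\ge0$ it is nonnegative and
nondecreasing in $n$.

\begin{lemma}\label{L3.6}
Assume \textup{(H1)}, and let $v\in\Usm$ and $\alpha>0$.
\begin{itemize}
\item[(a)] $\alpha G^v_{\alpha,n}1\nearrow1$ as $n\to\infty$.
\item[(b)] Let $w\in\cS$ be bounded from below, let $B$ be a ball, and let
$\epsilon>0$. If $\Ag_vw\le\alpha(w-\inf w)-\epsilon$ outside $\bar B$, then $w$
attains its infimum over $\Rd$ in $\bar B$.
\end{itemize}
\end{lemma}

\begin{proof}
The functions $h_n:=1-\alpha G^v_{\alpha,n}1$ take values in $[0,1]$, decrease in
$n$, and solve $\Ag_vh_n=\alpha h_n$ in $B_n$. By the interior $W^{2,p}$ estimate
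\cite[Theorem~9.11]{GT} and dominated convergence, their limit
$h\in W^{2,d}_\loc$ solves $\Ag_vh=\alpha h$ on $\Rd$. By (H1), $h$ vanishes
somewhere. So $h=0$ by Lemma~\ref{L3.3}(a), which proves (a).

If (b) fails, then $t:=(\epsilon/\alpha)\wedge(\min_{\bar B}w-\inf w)>0$.
Lemma~\ref{L3.5}(a), applied on $B_n\setminus\bar B$, shows that
$w-\inf w-t+th_n\ge0$. Letting $n\to\infty$ gives $w\ge\inf w+t$, which is absurd.
\end{proof}

\subsection{On the Foster--Lyapunov inequality}

We call a nonnegative $\Lyap\in\cS$ a \emph{Lyapunov function} if
\begin{equation}\label{E3.4}
\Ag_{\hat v}\Lyap\le\kappa_0\mathbf 1_{\hat B}-\rc_{\hat v}\qquad\text{in }\Rd
\end{equation}
for some $\hat v\in\Usm$, ball $\hat B$, and constant $\kappa_0>0$. The hypothesis
of \cite{ACPZ} that we remove reads as follows.
\begin{description}
\item[(H2)] There is a Lyapunov function in $C^2$.
\end{description}

The next result derives stability from a function that need not be locally
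bounded, and need not tend to infinity. It uses neither (H3) nor (H4).

\begin{theorem}\label{T3.7}
Assume \textup{(H1)}. Let $v\in\Usm$, $\varrho\in\RR$, and $u\in\cU$ satisfy
$\Ag_vu+\rc_v\le\varrho$ in $\Rd$. Suppose that
$\liminf_{|x|\to\infty}\rc_v^\delta(x)>\varrho$ for every $\delta\in(0,1]$. Then
$v$ is stable and $\varrho_v\le\varrho$.
\end{theorem}

\begin{proof}
Fix $x_0$ with $u(x_0)<\infty$, and let $\alpha\in(0,1)$. If bounded functions
$f_k$ decrease to zero, then $G^v_{\alpha,n}f_k\to0$ uniformly, by the $W^{2,p}$
bound in the proof of Lemma~\ref{L3.5} and uniqueness. So the positive functional
$f\mapsto\alpha G^v_{\alpha,n}f(x_0)$ is a measure $\mu_{\alpha,n}$ on $B_n$. By
Lemma~\ref{L3.6}(a), these measures increase to a probability measure $\mu_\alpha$
as $n\to\infty$.

For $f\in C_c^\infty(B_n)$ we have $f=G^v_{\alpha,n}(\alpha f-\Ag_vf)$. Letting
$n\to\infty$, we obtain
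\begin{equation}\label{E3.5}
\mu_\alpha(\Ag_vf)=\alpha\bigl(\mu_\alpha(f)-f(x_0)\bigr)\le\alpha\sup f
\qquad\text{for }0\le f\in C_c^\infty.
\end{equation}
The function $U_\delta:=u+\delta\Psi-\inf(u+\delta\Psi)\ge0$ satisfies
$\Ag_vU_\delta\le\varrho-\rc_v^\delta$. So
$U_\delta\ge G^v_{\alpha,n}(\rc_v^\delta-\varrho)$ by Lemma~\ref{L3.5}(a). As
$\rc_v^\delta$ is bounded from below, this gives
\begin{equation}\label{E3.6}
\mu_\alpha(\rc_v^\delta-\varrho)\le\alpha\,U_\delta(x_0).
\end{equation}

By \eqref{E3.5} and Lemma~\ref{L2.2}, along some sequence $\alpha\searrow0$ the
densities of $\mu_\alpha$ converge weakly in $L^q_\loc$ to the density of a measure
$\bar\mu$ of mass at most one. Given $\delta$, there is $\epsilon>0$ such that
$\rc_v^\delta-\varrho\ge\epsilon$ on $B_r^c$ for all large $r$. Then \eqref{E3.6}
implies
\[
\int_{B_r}(\rc_v^\delta-\varrho)\,\D\bar\mu+\epsilon\bigl(1-\bar\mu(B_r)\bigr)\le0.
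\]
Hence $\bar\mu\ne0$, and $\mu:=\bar\mu/\bar\mu(\Rd)$ satisfies
$\mu(\rc_v^\delta)\le\varrho$. Since
$\rc_v^\delta\ge(1-\delta)\rc_v+\delta\inf\rc_v^1$, letting $\delta\searrow0$ gives
$\mu(\rc_v)\le\varrho$.

It remains to show that $\mu$ is invariant. In \eqref{E3.5}, the function $\Ag_vf$
is locally bounded and nonnegative outside a ball. Thus $\mu$ is subinvariant.
Lemma~\ref{L2.3}(b), with $\alpha=1$, $g=1$, and $\psi=G^v_{1,n}1$, gives
$\kappa(\psi)+\mu(\psi)\le1$. Since $\psi\nearrow1$ as $n\to\infty$, we conclude
that $\kappa=0$.
\end{proof}

\subsection{The discounted HJB equation}

\begin{theorem}\label{T3.8}
Assume \textup{(H3)} and let $\alpha\in(0,1)$. As $n\to\infty$, $\psi_{\alpha,n}$
converges everywhere and in $W^{1,q}_\loc$ to the minimal nonnegative solution
$V_\alpha\in\cS$ of
\[
\Lg V_\alpha+\cH V_\alpha=\alpha V_\alpha\qquad\text{in }\Rd.
\]
If $\mu$ is invariant under $v\in\Usm$, then $\alpha\,\mu(V_\alpha)\le\mu(\rc_v)$.
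\end{theorem}

\begin{proof}
Write $\psi_n=\psi_{\alpha,n}$, and let $V_\alpha$ be its increasing limit. For
every $v$ we have $\Ag_v\psi_n\ge\alpha\psi_n-\rc_v$ in $B_n$. So the last
assertion follows from Lemma~\ref{L2.3}(b), and by (H3) the function $V_\alpha$ is
finite at some point. Lemma~\ref{L3.4} gives convergence in $W^{1,q}_\loc$ to a
supersolution $u\in\cU$, with $u=V_\alpha$ a.e.\ and $u\le V_\alpha$ everywhere.
Since $V_\alpha$ is lower semicontinuous, $V_\alpha\le(V_\alpha)_*=u$. Thus
$V_\alpha=u$.

As $\psi_n\le V_\alpha$, on each fixed ball we have, for large $n$,
\[
\alpha\psi_n-\Lg\psi_n=\cH\psi_n
\le\cH V_\alpha+K\bigl(|\nabla(V_\alpha-\psi_n)|+V_\alpha-\psi_n\bigr).
\]
Letting $n\to\infty$ shows that $V_\alpha$ is a solution. Minimality follows from
Lemma~\ref{L3.5}(b).
\end{proof}

\subsection{The ergodic HJB equation}

We come to the main result. Let $[u]$ denote the average of $u$ over $B_1$, and
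set $\bar V_\alpha:=V_\alpha-[V_\alpha]$.

\begin{theorem}\label{T3.9}
Grant Assumption~\ref{A1.1}, \textup{(H1)}, \textup{(H3)}, and \textup{(H4)}, and
consider the equation
\begin{equation}\label{E3.7}
\Lg V+\cH V=\varrho\qquad\text{in }\Rd.
\end{equation}
\begin{itemize}
\item[(a)] For $\varrho=\varrho_*$, it has a solution $V\in\cU$ with $[V]=0$. Every
supersolution in $\cU$ differs from $V$ by a constant.
\item[(b)] For $\varrho<\varrho_*$, it has no supersolution in $\cU$.
\item[(c)] As $\alpha\searrow0$, we have $\bar V_\alpha\to V$ and
$\alpha V_\alpha\to\varrho_*$ in $W^{1,q}_\loc$, for every
$q\in\bigl(1,\frac d{d-1}\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $u\in\cU$ is a supersolution with $\varrho<\varrho_*$, and $v$ is a selector for
$u$, then (H4) and Theorem~\ref{T3.7} give $\varrho_v\le\varrho<\varrho_*$. This is
impossible, so (b) holds.

\smallskip\noindent
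\textbf{Step 1: existence of a supersolution.}
Let $m_\alpha^\delta:=\inf(V_\alpha+\delta\Psi)\ge0$. If $\mu$ is invariant under
$v$ and $r$ is large, then by Theorem~\ref{T3.8},
\[
\alpha m_\alpha^\delta\le\frac{\mu(\rc_v)}{\mu(B_r)}+\alpha\sup_{B_r}\Psi.
\]
Hence $\limsup_{\alpha\searrow0}\alpha m_\alpha^\delta\le\varrho_*$. Let $v_\alpha$
be a selector for $V_\alpha$. For small $\alpha$, depending on $\delta$, hypothesis
(H4) gives
\[
\Ag_{v_\alpha}(V_\alpha+\delta\Psi)=\alpha V_\alpha-\rc^\delta_{v_\alpha}
\le\alpha\bigl(V_\alpha+\delta\Psi-m_\alpha^\delta\bigr)-\epsilon_\delta
\qquad\text{outside }\bar\sB_\delta.
\]
By Lemma~\ref{L3.6}(b), the infimum $m_\alpha^\delta$ is attained in
$\bar\sB_\delta$.

Put $m_\alpha:=m_\alpha^1$ and $\varphi_\alpha:=V_\alpha-m_\alpha$. Then
$\varphi_\alpha+\Psi$ is nonnegative, and for small $\alpha$ it vanishes at a point
of $\bar\sB_1$. For each $\delta$ and all small $\alpha$ we also have
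\[
\inf\,(\varphi_\alpha+\delta\Psi)=\min_{\bar\sB_\delta}\,(\varphi_\alpha+\delta\Psi)
\ge-\max_{\bar\sB_\delta}\Psi.
\]
Moreover,
$\Lg\varphi_\alpha+\cH\varphi_\alpha=\alpha\varphi_\alpha+\alpha m_\alpha$. So
Lemma~\ref{L3.4} applies along any sequence $\alpha\searrow0$ for which
$\alpha m_\alpha$ converges to some $\varrho\in[0,\varrho_*]$. It yields a
supersolution of \eqref{E3.7} in $\cU$, and (b) forces $\varrho=\varrho_*$. Thus a
supersolution with $\varrho=\varrho_*$ exists, and
\begin{equation}\label{E3.8}
\alpha m_\alpha\to\varrho_*,\qquad[\varphi_\alpha]=O(1)
\qquad\text{as }\alpha\searrow0.
\end{equation}
The second assertion follows from \eqref{E3.1} and Lemma~\ref{L3.3}(a), applied to
$\varphi_\alpha+\Psi$.

\smallskip\noindent
\textbf{Step 2: comparison.}
Let $u\in\cU$ be any supersolution with $\varrho=\varrho_*$, and let $v$ be a
selector for $u$. Then $u\in W^{1,q}_\loc$ by Lemma~\ref{L3.3}(a), and
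$\lambda:=\varrho_*-\Ag_vu-\rc_v$ is a nonnegative Radon measure. Fix
$\eta\in(0,1)$ and define
\[
U:=(1+\eta)u+\eta\Psi,\qquad w:=U-\psi_{\alpha,n}.
\]
Both functions lie in $\cS$ and are bounded from below. By Lemma~\ref{L2.3}(a),
$\Ag_v\psi_{\alpha,n}\ge\alpha\psi_{\alpha,n}-\rc_v$ on $\Rd$. Therefore
\begin{equation}\label{E3.9}
\Ag_vw+(1+\eta)\lambda
\le\varrho_*-\alpha\psi_{\alpha,n}+\eta\,(\varrho_*-\rc_v^1)\qquad\text{in }\Rd.
\end{equation}
Fix $x_0$ with $u(x_0)<\infty$. Since $V_\alpha\ge m_\alpha-\Psi$, we have
$\psi_{\alpha,n}(x_0)\ge m_\alpha-\Psi(x_0)-1$ for all large $n$. Using
$-\psi_{\alpha,n}\le w-\inf U$ and $\inf w\le w(x_0)$, we obtain
\[
\varrho_*-\alpha\psi_{\alpha,n}\le\alpha(w-\inf w)+(\varrho_*-\alpha m_\alpha)
+\alpha\bigl(U(x_0)-\inf U+\Psi(x_0)+1\bigr).
\]
By \eqref{E3.8}, the last two terms add up to at most $\eta\epsilon_1$ once
$\alpha$ is small enough, depending on $\eta$. For such $\alpha$ and all large $n$,
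\eqref{E3.9} yields
\begin{equation}\label{E3.10}
\Ag_vw+\lambda\le\alpha(w-\inf w)+\eta\,(\epsilon_1+\varrho_*-\rc_v^1)
\qquad\text{in }\Rd.
\end{equation}

The last term in \eqref{E3.10} is at most $-\eta\epsilon_1$ outside $\sB_1$. So
$w-\inf w$ vanishes at a point of $\bar\sB_1$, by Lemma~\ref{L3.6}(b). The same
term is at most $C\eta$ on $\Rd$. Thus $w-\inf w$ satisfies \eqref{E3.2} on each
ball with $f=C\eta$, where $K$ and $C$ do not depend on $\alpha$, $n$, or $\eta$.
For $B_r\supset\bar\sB_1$, Lemma~\ref{L3.3}(a) gives
\[
\|\nabla(U-\psi_{\alpha,n})\|_{L^q(B_r)}+\lambda(B_r)\le C_r\,\eta.
\]
Letting first $n\to\infty$ and then $\alpha\searrow0$, we find
\[
\limsup_{\alpha\searrow0}\|\nabla(u-V_\alpha)\|_{L^q(B_r)}+\lambda(B_r)
\le\eta\,\bigl(C_r+\|\nabla(u+\Psi)\|_{L^q(B_r)}\bigr).
\]

Since $\eta$ and $r$ are arbitrary, $\lambda=0$, which means that $u$ is a
solution. By the Poincar\'e inequality, $\bar V_\alpha\to u-[u]$ in
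$W^{1,q}_\loc$. Hence $V:=u-[u]$ is the same a.e.\ for all supersolutions $u$, and
therefore everywhere. Finally,
$\alpha V_\alpha=\alpha\bar V_\alpha+\alpha[\varphi_\alpha]+\alpha m_\alpha$
converges to $\varrho_*$ by \eqref{E3.8}.
\end{proof}

For coercive costs, (H3) is also necessary.

\begin{corollary}\label{C3.10}
Assume \textup{(H1)}, and that $\min_z\rc(x,z)\to\infty$ as $|x|\to\infty$. Then
\eqref{E3.7} has, for some $\varrho\in\RR$, a solution in $\cS$ that is bounded
from below if and only if $\varrho_*<\infty$.
\end{corollary}

\begin{proof}
Take $\Psi=0$. Sufficiency follows from Theorem~\ref{T3.9}, and necessity from
Theorem~\ref{T3.7} applied to a selector.
\end{proof}

\subsubsection{Characterization of optimal controls}

\begin{theorem}\label{T3.11}
Under the hypotheses of Theorem~\ref{T3.9}, a control $v\in\Usm$ is optimal if and
only if
\begin{equation}\label{E3.11}
b_v^i\,\partial_iV+\cI_vV+\rc_v=\cH V\qquad\text{a.e.\ in }\Rd.
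\end{equation}
In particular, every control that satisfies \eqref{E3.11} is stable, and some Borel
map $v\colon\Rd\to\Act$ is optimal.
\end{theorem}

\begin{proof}
If \eqref{E3.11} holds, then $\Ag_vV+\rc_v=\varrho_*$. By Theorem~\ref{T3.7}, $v$
is stable and optimal. This applies to any selector for $V$.

Conversely, let $\varrho_v=\varrho_*$. The model with the single control $v$
satisfies the hypotheses of Theorem~\ref{T3.9}, with the same $\Psi$ and the same
optimal value. So there is $u\in\cU$ with $\Ag_vu+\rc_v=\varrho_*$. Since
$\cH u\le b_v^i\partial_iu+\cI_vu+\rc_v$, and by \eqref{E3.1}, $u$ is a
supersolution of \eqref{E3.7} for the original model. Hence $u-V$ is constant.
Subtracting $\Lg V+\cH V=\varrho_*$ from $\Ag_vV+\rc_v=\varrho_*$ gives
\eqref{E3.11}.
\end{proof}

\subsubsection{Regularity of the solution}

\begin{theorem}\label{T3.12}
Assume the hypotheses of Theorem~\ref{T3.9}.
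\begin{itemize}
\item[(a)] A Lyapunov function exists in $\cS$. For every Lyapunov function $\Lyap$
there is a constant $C$ with $V\le\Lyap+C$.
\item[(b)] Let $d\le p<\infty$. Then $V\in W^{2,p}_\loc$ if and only if there is a
Lyapunov function in $W^{2,p}_\loc$.
\item[(c)] Under \textup{(H2)}, $V\in W^{2,p}_\loc$ for every finite $p$. Also,
$V_\alpha-V_\alpha(0)\to V-V(0)$ and $\alpha V_\alpha\to\varrho_*$ in
$C^{1,\gamma}(\bar B_r)$, for all $\gamma\in(0,1)$ and $r>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $v$ be a selector for $V$, and let $U:=V+\Psi/2-\inf(V+\Psi/2)$. Then
$\Ag_vU=\varrho_*-\rc_v^{1/2}$. Since $\rc^{1/2}=(\rc+\rc^1)/2$, hypothesis (H4)
shows that, outside a ball,
\[
\rc^{1/2}-\varrho_*\ge\max\bigl\{2\epsilon_{1/2},\,(\rc-\varrho_*)/2\bigr\}
\ge c\,\rc
\]
for some $c>0$. So $U/c$ is a Lyapunov function. This also proves the necessity
in (b).

Now let $\Lyap$ satisfy \eqref{E3.4}, and put $w:=\Lyap-\psi_{\alpha,n}$ with $n$
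large. Then $\Ag_{\hat v}w\le\kappa_0\mathbf 1_{\hat B}$ in $B_n$, and $w\ge0$ on
$B_n^c$. Let $E$ be the closure of $\hat B$, and let $t:=0\wedge\min_Ew$.
Lemma~\ref{L3.5}(a) on $B_n\setminus E$, with zero discount, gives $w\ge t$. If
$t<0$, then $w-t$ vanishes at a point of $E$, and Lemma~\ref{L3.3}(a) gives
$[w]-t\le C$, with $C$ independent of $\alpha$ and $n$. In either case
$-t\le C+[\psi_{\alpha,n}]$, so that
$\psi_{\alpha,n}-[\psi_{\alpha,n}]\le\Lyap+C$. Letting $n\to\infty$, and using
\eqref{E3.8} for the lower bound, we obtain
\begin{equation}\label{E3.12}
-\Psi-C\le\bar V_\alpha\le\Lyap+C\qquad\text{for all small }\alpha.
\end{equation}
Letting $\alpha\searrow0$ completes the proof of (a).

(b) Suppose that $\Lyap\in W^{2,p}_\loc$. Then $\Lyap$ is continuous, and
$\cI_{\hat v}\Lyap\in L^p_\loc$ by \eqref{E3.4}. We bound $\cH\bar V_\alpha$ from
below by \eqref{E3.1}, and from above by using the control $\hat v$. In view of
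\eqref{E3.12} and \eqref{E3.8}, this gives
\[
|\Lg\bar V_\alpha|\le K|\nabla\bar V_\alpha|+g
\]
on each ball, where $K$ and $g\in L^p$ do not depend on small $\alpha$.

If $u\in W^{1,s}_\loc$ and $\Lg u\in L^s_\loc$ with $1<s<\infty$, then
$u\in W^{2,s}_\loc$, with the corresponding estimate. Indeed, by the isomorphism
used in Lemma~\ref{L3.3}(b), the product of $u$ with a cutoff coincides with the
strong solution given by \cite[Theorem~9.15]{GT}. We start from $s=q$ and alternate
this fact with the Sobolev embedding. After finitely many steps, $\bar V_\alpha$ is
bounded in $W^{2,p}_\loc$ as $\alpha\searrow0$. Hence $V\in W^{2,p}_\loc$.

(c) Under (H2) the last bound holds for every finite $p$. The claim follows from
Theorem~\ref{T3.9}(c) and compact embedding.
\end{proof}

\section{Two jump diffusion models}\label{S4}

In this section there is no control, $\Psi=0$, $\rc(x)\ge|x|^2$, and
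\[
\Ag u=\Delta u-\langle x,\nabla u\rangle+\cI u,\qquad\nu_x(\Rd)\le1.
\]
Thus (H4) follows from (H3). We write $Ju(x):=\int u(x+y)\,\nu_x(\D y)$.

\begin{lemma}\label{L4.1}
\begin{itemize}
\item[(a)] If some $W\in\cS$ satisfies $W\ge|x|^2$ and $\Ag W\le C$ for a constant
$C>0$, then \textup{(H1)} holds.
\item[(b)] Let $u\in\cS$ be nonnegative, with $\Ag u+\rc\le\varrho$. If
$\rc+Ju-\varrho\ge f$ a.e.\ in $B_r(\xi)$ for a constant $f>0$, then
\[
u\ge\frac34\cdot\frac{fr^2}{2d+2r|\xi|+3r^2}\qquad\text{on }B_{r/2}(\xi).
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $u$ is a bounded solution of $\Ag u=\alpha u$, then Lemma~\ref{L3.5}(a) on a
large ball gives $u\le\epsilon(W+C/\alpha)$ for every $\epsilon>0$. So $u\le0$,
which proves (a).

In (b), we have $\Delta u-\langle x,\nabla u\rangle-u\le-f$ in $B_r(\xi)$. The
function
\[
h(x):=\frac{f\,(r^2-|x-\xi|^2)^+}{2d+2r|\xi|+3r^2}
\]
satisfies the reverse inequality there. Lemma~\ref{L3.5}(a), for the operator
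without jumps, gives $u\ge h$.
\end{proof}

\subsection{A translation invariant kernel}

\begin{theorem}\label{T4.2}
In Example~\ref{Ex1.2}, where $d\ge6$, hypotheses \textup{(H1)}, \textup{(H3)}, and
\textup{(H4)} hold. If $u\in\cS$ is bounded from below and
$\Ag u+\rc\le\varrho$ for some $\varrho\in\RR$, then $u=+\infty$ on the $x_1$-axis.
In particular, this is true of $V$, and \textup{(H2)} fails.
\end{theorem}

\begin{proof}
The function $\Ag|x|^2=2d-2|x|^2+\frac45x_1+\frac23$ is bounded from above, so (H1)
holds. The operator $\Ag$ generates an Ornstein--Uhlenbeck process. Its stationary
law $\mu$ is that of
$\int_0^\infty\mathrm e^{-s}(\sqrt2\,\D\beta_s+e_1\,\D N_s)$, where $\beta$ is a
Brownian motion and $N$ is an independent compound Poisson process with L\'evy
measure $t^{-9/2}\,\D t$ on $[1,\infty)$. This law is infinitesimally invariant.
Under $\mu$, the vector $x'$ is standard Gaussian and independent of $x_1$, and
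$x_1$ has a finite third moment. Integrating in $x'$ and using $d\ge6$, we get
\[
\mu(\rc)=\mu\Bigl(|x|^2+x_1^8\,(1+2x_1^2)^{-(d-1)/2}\Bigr)
\le\mu\bigl(|x|^2+|x_1|^3\bigr)<\infty.
\]
This proves (H3), and hence (H4).

We may assume $u\ge0$. For large $s$ we have $\rc-\varrho\ge c\,s^8$ on
$B_{1/s}(se_1)$. By Lemma~\ref{L4.1}(b), there is $s_0$ such that
\begin{equation}\label{E4.1}
u(s,x')\ge c\,s^6\qquad\text{for }s\ge s_0\text{ and }|x'|<\frac1{2s}.
\end{equation}
Fix $\xi$ on the $x_1$-axis, and let $r$ be small. If $x\in B_r(\xi)$ and
$\frac1{8r}\le t\le\frac1{4r}$, then $s:=x_1+t$ lies in $[t/2,2t]$, and
$|x'|<r\le\frac1{2s}$. So \eqref{E4.1} gives
\[
Ju(x)\ge c\int_{1/(8r)}^{1/(4r)}t^{6-9/2}\,\D t\ge c\,r^{-5/2}
\qquad\text{on }B_r(\xi).
\]
A second application of Lemma~\ref{L4.1}(b) yields $u(\xi)\ge c\,r^{-1/2}$. Now let
$r\searrow0$.
\end{proof}

\subsection{A state dependent kernel}

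\begin{theorem}\label{T4.3}
For every $d\ge2$ there is a kernel $\nu$ such that, with $\rc(x)=|x|^2$,
hypotheses \textup{(H1)}, \textup{(H3)}, and \textup{(H4)} hold, but no
$u\in W^{2,d}_\loc$ that is bounded from below satisfies $\Ag u+\rc\le\varrho$ for
any $\varrho\in\RR$.
\end{theorem}

\begin{proof}
Near the origin, let $\ell(x):=\log(1/|x|)$, $h:=\log\ell$, and define $g>0$ by
\[
g^2:=-\Delta h=\frac{d-2}{|x|^2\ell}+\frac1{|x|^2\ell^2}.
\]
The function $g^2$ is integrable near $0$. Since $|x|^{d-1}|\nabla h|\to0$ as
$x\to0$, the identity also holds across the origin in the sense of distributions.
Choose $r_0<1/(2\mathrm e)$ such that $g>1$ for $0<|x|<r_0$. For these $x$ let
$\nu_x$ be the unit mass at $g(x)e_1-x$, and let $\nu_x=0$ otherwise.

Let $\zeta\in C_c^\infty(B_{2r_0})$ be nonnegative and equal to $1$ on $B_{r_0}$,
and put $W:=|x|^2+\zeta h\in\cS$. For $0<|x|<r_0$, the term $JW=g^2$ cancels
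$\Delta h$, and $-\langle x,\nabla h\rangle=1/\ell$ is bounded. Hence
$\Ag W+\rc\le C$ on $\Rd$. Lemma~\ref{L4.1}(a) gives (H1), and Theorem~\ref{T3.7}
gives (H3).

Suppose that $u\in W^{2,d}_\loc$ is nonnegative and $\Ag u+\rc\le\varrho$. Then
$Ju\in L^d_\loc$. On the other hand, Lemma~\ref{L4.1}(b) with $r=|\xi|/2$ gives
$u(\xi)\ge c|\xi|^2$ for large $|\xi|$. So $Ju\ge c\,g^2\ge c\,|x|^{-2}\ell^{-2}$
near the origin, and this function is not in $L^d_\loc$.
\end{proof}

\section{Concluding remarks}

Under (H1) and (H4), a finite optimal value is enough for existence, uniqueness,
convergence, and verification. The Foster--Lyapunov hypothesis determines only the
regularity of the solution. The implication (H3)$\,\Rightarrow\,$(H2) discussed in
\cite[Section~3.1]{ACPZ} is then true for Lyapunov functions in $\cS$, by
Theorem~\ref{T3.12}(a). It is false in every dimension $d\ge2$ for Lyapunov
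functions in $C^2$ or $W^{2,d}_\loc$, by Theorem~\ref{T4.3}. With a single control,
Theorem~\ref{T3.9} also solves the Poisson equation in $\cU$, with no restriction
on the support or the density of the kernel.

The proofs use that the jump rate is locally bounded, and that the diffusion
matrix is uncontrolled and locally Lipschitz. They do not cover the infinite L\'evy
measures or controlled diffusion matrices that \cite{BK} treats under a Lyapunov
condition on all controls.

\end{document}
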